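\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ones}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Imbalance and Optimality of\\ Adaptive Randomization in Network Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When outcomes are correlated through a network, the variance of the estimated treatment effect is governed by an imbalance measurement $I_n$. Zhou, Li and Hu proposed a pairwise biased coin design for a network that is revealed sequentially. They bounded $\ex[I_n^4]$ from above on Erd\H os--R\'enyi graphs of fixed density $p$, and asked whether the gain over random design survives as $p\to0$. We prove that their design satisfies $I_n=c\,n\sqrt{p(1-p)}+O(\sqrt n)$ in every moment and uniformly in $p$, with an explicit constant $c<1$ that depends only on the coin. A matching lower bound shows that no pairwise design with the same biasing probability has a smaller constant. We then give a design that treats subjects one at a time, has a strictly smaller constant, and is optimal among such designs. The optimal variance reductions are $42.7\%$ for pairs and $54.1\%$ for single subjects. These results extend to weighted networks. When the mean degree stays bounded, we identify the limit of $I_n^2/n$ under the pairwise design and show that a constant-factor gain remains.
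\end{abstract}

\section{Introduction}\label{sec:intro}

In clinical trials and online experiments, subjects often have to be treated as they arrive. The biased coin of \cite{efron} keeps the two arms close in size without making the assignments deterministic. Covariate-adaptive procedures such as \cite{pocock,huhu} apply the same principle to a fixed list of prognostic factors. If the subjects are linked in a network, the hidden covariates of their neighbors become prognostic factors too \cite{basse}, and every arrival adds one more factor to be balanced.

Zhou, Li and Hu \cite{zlh} introduced a sequential design for this setting. It splits each arriving pair between the arms, and chooses the split with the smaller imbalance with probability $b>1/2$. On an Erd\H os--R\'enyi graph of fixed density $p$, random design has $\ex[I_n^2]\sim n^2p(1-p)$. Their main theorem states that the adaptive design satisfies
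\begin{equation}\label{eq:old}
\limsup_{n\to\infty}\frac{\ex[I_n^4]}{n^4}\le p^2(1-p)^2-\frac18(2b-1)\big(2-\sqrt2(2b-1)\big)^{3/2}p^{5/2}(1-p)^{5/2}.
\end{equation}
This guarantees a variance reduction of a few percent at most, and the guarantee disappears as $p\to0$. They leave open whether $p^{5/2}$ can be replaced by $p^2$, whether the design helps on sparse graphs, and how a design without pairing would behave.\footnote{All statements quoted from \cite{zlh} are those of the arXiv version. We have not compared them with the full text of the journal version.} Later designs for network experiments \cite{wang,liu} deal with interference and observed covariates, and use other measures of imbalance. We know of no earlier improvement of \eqref{eq:old}.

This paper answers the three questions. We replace \eqref{eq:old} by the exact first-order value of $I_n$, with an error bound that holds for every $n$ and $p$. We show that this value is the best that any pairwise design can reach, and that removing the pairing leads to a better value, which we also determine and attain. Graphs of bounded mean degree have a different limit, which we describe by a differential equation.

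The closest methods in the literature come from online balancing of independent random vectors \cite{bansal}. K{\i}z{\i}lda\u g and Li \cite{kl} find the fluid limit of the Euclidean greedy rule for Gaussian inputs. Fiedler, Jackson, Lacker and Niles-Weed \cite{fjln} identify the optimal $\ell^\infty$ discrepancy of Gaussian vectors with the value of a control problem, and solve an $L^2$ variant of that limiting problem. Jo and Lee \cite{jolee} extend the limit to non-Gaussian entries. Our lower bound shares two ideas with \cite{fjln}: the split of each increment into drift and noise, and the use of a martingale as a dual variable. These results do not cover the present model, in which the dimension grows, each new row repeats a new column, and the law of the entries may degenerate with $n$. The main difficulty here is to justify a normal approximation. For the biased coin, we show that large coordinates of the imbalance vector drift toward zero, so the vector stays spread out. An arbitrary design need not have this property, and there we test the imbalance vector against a weighted martingale that does.

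Section~\ref{sec:model} describes the model and the two procedures. Section~\ref{sec:theory} states the exact asymptotics and the lower bound. Section~\ref{sec:sparse} treats sparse and weighted networks, Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:conclusion} concludes. All proofs are in Section~\ref{sec:proof}.

Throughout, $\|v\|$ is the Euclidean norm of a vector and $\|X\|_{L^r}=\ex[|X|^r]^{1/r}$. We write $A^{(k)}$ for the upper-left $k\times k$ block of $A$, $x_{1:k}$ for the first $k$ entries of $x$, and $\ones$ for a vector of ones. The indicator of an event $E$ is $\mathbb I\{E\}$, and $\sgn(0)=0$.

\section{Model Assumptions}\label{sec:model}

We use the model of \cite{zlh}. The number $n$ of subjects is even, and their adjacency matrix $A$ is symmetric with $A_{ii}=1$. Subject $i$ receives treatment $T_i\in\{0,1\}$ and has outcome
\[
X_i=\mu_0(1-T_i)+\mu_1T_i+(AZ)_i+\varepsilon_i,
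\]
where $Z\sim\mathcal N(0,\sigma_Z^2\mathrm{Id})$ and $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2\mathrm{Id})$ are independent of each other and of $(A,T)$. Put $x=\ones-2T$. If $\ones^\top x=0$, then $W=\frac2nx^\top X$ is unbiased for $\mu_0-\mu_1$, and
\begin{equation}\label{eq:var}
\operatorname{var}[W\mid A,T]=\frac{4\sigma_Z^2}{n^2}I_n^2+\frac{4\sigma_\varepsilon^2}{n},\qquad\text{where } I_n=\|Ax\|.
\end{equation}
The design enters only through the \emph{imbalance measurement} $I_n$.

Subjects arrive in $N=n/g$ groups of size $g\in\{1,2\}$. Let $e=1$ if $g=1$ and $e=(1,-1)^\top$ if $g=2$. After $m$ groups have been assigned, a \emph{sequential design} observes $A^{(gm+g)}$ and chooses a sign $\xi_m$, possibly with the help of independent randomness. The next $g$ entries of $x$ are then $\xi_me$. Let $\cF_m$ be generated by $A^{(gm)}$ and $\xi_0,\dots,\xi_{m-1}$, and let $\cG_m$ be generated by $\cF_m$ and $A^{(gm+g)}$. The design is \emph{balanced} if it always ends with $\ones^\top x=0$, which is automatic for $g=2$.

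Fix a biasing probability $b\in[1/2,1]$. The \emph{pairwise procedure} of \cite{zlh} has $g=2$. It computes $\|A^{(2m+2)}x_{1:2m+2}\|$ for both values of $\xi_m$ and takes the value with the smaller result with probability $b$, breaking ties by a fair coin. The case $b=1/2$ is \emph{random design}.

For $g=1$ we propose the following \emph{single-subject procedure}.
\begin{enumerate}
\item Assign the first subject by a fair coin.
\item Suppose that $m\ge1$ subjects have been assigned. Let $\hat p_m$ be the mean of the off-diagonal entries of $A^{(m)}$, with $\hat p_1=0$. With $a=(A_{i,m+1})_{i\le m}$, compute
\begin{equation}\label{eq:Dhat}
\hat D_m=\big((A^{(m)}-\hat p_m\ones\ones^\top)x_{1:m}\big)^\top(a-\hat p_m\ones).
\end{equation}
\item Set $x_{m+1}=-\sgn(\hat D_m)$ with probability $b$ and $x_{m+1}=\sgn(\hat D_m)$ otherwise. If $\hat D_m=0$, use a fair coin.
\item Repeat steps 2 and 3 until one arm has $n/2$ subjects. Assign all later subjects to the other arm.
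\end{enumerate}
The truncation in step 4 is that of Blackwell and Hodges \cite{bh}. Neither procedure needs to know the density of the network.

\begin{remark}[The competing designs]\label{rem:class}
To compare designs that are equally random, call a design \emph{$b$-randomized} if there are $\cF_m$-measurable variables $\phi_m$ such that
\begin{equation}\label{eq:class}
|\pr(\xi_m=1\mid\cG_m)-\phi_m|\le b-\tfrac12\qquad(0\le m<N).
\end{equation}
Taking $\phi_m=1/2$ covers all designs whose allocation probabilities lie in $[1-b,b]$. Taking $\phi_m\in\{0,1\}$ also permits assignments that are forced by the past. Both procedures above are therefore $b$-randomized, and every sequential design is $1$-randomized. A competing design may know $n$ and the law of $A$, and may use unlimited computation.
\end{remark}

\section{Theoretical Properties of the Designs}\label{sec:theory}

In this section the entries $A_{ij}$, $i<j$, are independent Bernoulli$(p)$ variables, where $p$ may depend on $n$. Put $\sigma^2=p(1-p)$, $\beta=2b-1$ and
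\begin{equation}\label{eq:c}
\gamma_g=\beta\sqrt{\frac{2}{\pi g}},\qquad c_g=\sqrt{1+\frac{\gamma_g^2}{4}}-\frac{\gamma_g}{2}.
\end{equation}
Thus $c_g$ is the positive root of $c^2+\gamma_gc=1$. For $b>1/2$ we have $2/3<c_1<c_2<1$.

\begin{theorem}\label{thm:main}
For every $r\ge1$ there is a constant $C_r$ with the following property. For all even $n$, all $p\in[0,1]$ and all $b\in[1/2,1]$, the pairwise procedure $(g=2)$ and the single-subject procedure $(g=1)$ satisfy
\[
\|I_n-c_gn\sigma\|_{L^r}\le C_r\sqrt n .
\]
In particular, if $np(1-p)\to\infty$, then $I_n/(n\sigma)\to c_g$ in every $L^r$.
\end{theorem}

\begin{remark}\label{rem:compare}
Since $c_2>0.756$, we have $1-c_2^4=\gamma_2c_2(1+c_2^2)\ge2\beta/3$. Hence the pairwise procedure satisfies
\[
\lim_{n\to\infty}\frac{\ex[I_n^4]}{n^4p^2(1-p)^2}=c_2^4\le1-\frac23(2b-1)\qquad\text{whenever } np(1-p)\to\infty.
\]
The exponent $5/2$ in \eqref{eq:old} can thus be replaced by $2$, and the exact coefficient is $1-c_2^4$. This improves \eqref{eq:old} for every $p\in(0,1)$ and $b>1/2$, because the term subtracted there is at most $0.18\,\beta\sigma^4$. The uniform error $\sqrt n$ has the best possible order, since $I_n=\sqrt n$ at $p=0$.
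\end{remark}

Both procedures look only one step ahead. The next theorem shows that planning further ahead cannot lower the constant.

\begin{theorem}\label{thm:lower}
For every $r\ge1$ there is a constant $C_r$ such that, for all $n,p,b$ as above, every balanced $b$-randomized sequential design with group size $g$ satisfies
\[
\|(c_gn\sigma-I_n)_+\|_{L^r}\le C_r\sqrt n .
\]
Consequently, if $np(1-p)\to\infty$, the infimum of $\ex[I_n^r]$ over these designs is $(1+o(1))(c_gn\sigma)^r$, and the procedures of Section~\ref{sec:model} attain it asymptotically.
\end{theorem}

\begin{remark}
When $np(1-p)\to\infty$, the first term of \eqref{eq:var} dominates, so $c_g^2$ is the limiting variance of $W$ relative to random design. Since $c_1<c_2$ for $b>1/2$, the single-subject procedure is then asymptotically better than \emph{every} pairwise design with the same $b$.
\end{remark}

\section{Discussion on the Sparse and Gaussian Cases}\label{sec:sparse}

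\subsection{Sparse networks}
If $np$ is bounded, the error in Theorem~\ref{thm:main} is as large as the main term. The gain over random design nevertheless has the same order at all densities. Let $I_{n,\mathrm{random}}$ denote the imbalance under random design.

\begin{theorem}\label{thm:gain}
There is an absolute constant $C$ such that, for all even $n\ge4$, $p\in[0,1/2]$ and $b\in[1/2,1]$, the pairwise procedure satisfies
\[
C^{-1}\beta n^2p\le\ex[I_{n,\mathrm{random}}^2]-\ex[I_n^2]\le C\beta n^2p .
\]
\end{theorem}

To find the limit when $np\to\lambda\in(0,\infty)$, we give each subject a state $(s,z)\in\Omega=\mathbb Z\times\{-1,1\}$. Here $z$ is its own sign, and $s$ is the sum of the signs over itself and its current neighbors. For a measure $\rho$ on $\Omega$ of mass at most one, let $\Pi,\Pi'$ be independent Poisson processes with intensity $\lambda\rho$. They represent the neighbors of an arriving pair. Put
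\[
D_\rho=\sum_{(s,z)\in\Pi}(s+z)-\sum_{(s,z)\in\Pi'}(s+z),\qquad
q^\rho_\pm(s,z)=\frac\lambda2\big(1\mp\beta\,\ex[\sgn(s+z+D_\rho)]\big).
\]
Given $\Pi$ and $\Pi'$, draw a sign $\xi$ with mean $-\beta\sgn(D_\rho)$, and let $\Gamma_\rho$ be the law of $(\xi+\sum_{(s,z)\in\Pi}z,\ \xi)$. Define
\[
F(\rho)(s,z)=\Gamma_\rho(s,z)+q_+^\rho(s-1,z)\,\rho(s-1,z)+q_-^\rho(s+1,z)\,\rho(s+1,z).
\]

\begin{theorem}\label{thm:sparse}
The equation $\dot\rho_t=F(\rho_t)-\lambda\rho_t$, $\rho_0=0$, has a unique solution in $\ell^1(\Omega)$ on $[0,1]$ among measures of mass at most one. If $np\to\lambda\in(0,\infty)$, the pairwise procedure satisfies
\[
\frac{I_n^2}{n}\longrightarrow f_b(\lambda):=\sum_{(s,z)\in\Omega}s^2\rho_1(s,z)\qquad\text{in every }L^r.
\]
Moreover, $f_{1/2}(\lambda)=1+\lambda$ and $f_b(\lambda)\le1+\lambda-\beta\lambda/C$ for an absolute constant $C$. We have $f_b(\lambda)=c_2^2\lambda+O(\sqrt\lambda)$ as $\lambda\to\infty$, and $f_b(\lambda)=1+(3-4b)\lambda+O(\lambda^2)$ as $\lambda\to0$.
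\end{theorem}

Thus for $b>1/2$ every moment of $I_n$ is reduced by a constant factor, however small the limiting mean degree $\lambda$ is.

\subsection{Gaussian and other weighted networks}
Now let $A_{ii}=1$, and let $A_{ij}$, $i<j$, be i.i.d.\ real weights with mean $p$ and variance $\sigma^2$. Their law may depend on $n$. Suppose that, for fixed constants $\Lambda_k$,
\begin{equation}\label{eq:weights}
|p|\le\Lambda_1,\qquad \ex|A_{12}-p|^k\le\Lambda_k\sigma^2\quad(k=2,3,\dots).
\end{equation}
Bernoulli entries satisfy this with $\Lambda_k=1$. Gaussian entries with bounded mean and variance satisfy it as well.

\begin{theorem}\label{thm:weighted}
Under \eqref{eq:weights}, Theorems~\ref{thm:main} and~\ref{thm:lower} hold with $p(1-p)$ replaced by $\sigma^2$, with the same $c_g$, and with $C_r$ depending only on $r$ and $(\Lambda_k)$.
\end{theorem}

In the Gaussian model of \cite[Theorem 3]{zlh}, it follows that $\ex[I_n^4]/(n\sigma)^4\to c_2^4$. This corrects the bound printed there, whose right-hand side is negative at $b=1$. It also explains why the Gaussian and Bernoulli simulations in \cite{zlh} look alike.

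\section{Numerical Comparison}\label{sec:num}

Table~\ref{tab:const} evaluates \eqref{eq:c}. Its first row is the bound that follows from \eqref{eq:old} and $\ex[I_n^2]^2\le\ex[I_n^4]$ at $p=0.2$. The other two rows do not depend on $p$.

\begin{table}[ht]
\centering
\caption{Limiting variance of $W$ relative to random design.}\label{tab:const}
\begin{tabular}{lcccc}
\hline
 & $b=0.75$ & $b=0.85$ & $b=0.95$ & $b=1$\\
\hline
Upper bound from \eqref{eq:old} & 0.981 & 0.982 & 0.986 & 0.989\\
Pairwise procedure, exact ($c_2^2$) & 0.755 & 0.675 & 0.605 & 0.573\\
Single-subject procedure, exact ($c_1^2$) & 0.673 & 0.576 & 0.495 & 0.459\\
\hline
\end{tabular}
\end{table}

We report no new simulations, but those of \cite[Section 5.1]{zlh} provide a check. For $p=0.2$ and $b=0.95$, the normalized imbalance $2I_n/n$ is reported there to fall from $0.8$ to about $0.6$. Theorem~\ref{thm:main} gives the limit $0.8\,c_2\approx0.622$.

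\section{Conclusion}\label{sec:conclusion}

When $n\sigma^2\to\infty$, sequential design on an Erd\H os--R\'enyi network is now solved to first order, both for pairs and for single subjects, and a biased coin is optimal in each case. For bounded mean degree, the pairwise procedure has a deterministic limit that is strictly below that of random design.

Two questions remain. Theorem~\ref{thm:lower} does not identify the best design at bounded mean degree, where looking ahead may help. Our proofs also use that the edges are identically distributed. In a stochastic block model, the mean of the new column depends on the labels of the arriving subjects, and this additional term would have to be controlled.

\section{Appendix: Proofs}\label{sec:proof}

\subsection{Preliminaries}
We prove Theorems~\ref{thm:main} and~\ref{thm:lower} under \eqref{eq:weights}, which also proves Theorem~\ref{thm:weighted}. Jensen's inequality gives $\sigma^2\le\Lambda_4$. Constants may depend on $(\Lambda_k)$ and on the order of the moment considered, but not on $m,n,b,p,\sigma$ or the design. Write $c=c_g$, $\gamma=\gamma_g$ and
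\[
\kappa=\sqrt{2g/\pi},\qquad y_m=cg\sigma m,\qquad L_m=1+\sigma\sqrt m .
\]
Then $\beta\kappa=\gamma g$, and $L_m\le C\sqrt m$ for $m\ge1$. Since $c\ge2/3$,
\begin{equation}\label{eq:ylarge}
y_m\ge\sqrt m\,L_m/3\quad\text{and}\quad \sigma y_m\ge L_m^2/6\qquad\text{if } m\sigma^2\ge1 .
\end{equation}

We write $X=O_*(a)$ if $\|X\|_{L^r}\le C_ra$ for every $r\ge1$. Such bounds can be added and multiplied, and they are preserved by conditional expectation. An $\cF_m$-measurable vector $v\in\mathbb R^{gm}$ is called \emph{flat} if
\[
\ex\sum_i|v_i|^k\le C_kmL_m^k\qquad\text{for every even }k .
\]
By the power mean inequality, a flat vector has $\sum_i|v_i|^k=O_*(mL_m^k)$ for all $k\ge1$. In particular, $\|v\|=O_*(\sqrt mL_m)$.

We use the Burkholder--Rosenthal inequality \cite{burkholder}: for martingale differences $\zeta_j$ with conditional variances $s_j^2$, and for $r\ge2$,
\begin{equation}\label{eq:ros}
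\ex\max_k\Big|\sum_{j\le k}\zeta_j\Big|^r\le C_r\Big(\ex\Big[\Big(\sum_js_j^2\Big)^{r/2}\Big]+\sum_j\ex|\zeta_j|^r\Big).
\end{equation}
In particular, a sum of $m$ martingale differences, each $O_*(a)$, is $O_*(\sqrt m\,a)$.

Let $B=A-p\ones\ones^\top$, $S_m=B^{(gm)}x_{1:gm}$ and $R_m=\|S_m\|^2$. A balanced design has $I_n^2=R_N$. At a fixed stage $m$, abbreviate $x=x_{1:gm}$ and $\xi=\xi_m$. Let $K$ be the $gm\times g$ block of $B$ that joins the old subjects to the new group, and set
\[
Y=Ke,\qquad U=K^\top x,\qquad
h=\begin{cases}1-p,&g=1,\\1-A_{2m+1,2m+2},&g=2.\end{cases}
\]
The block $K$ is independent of the $\sigma$-field $\cH_m$ generated by $\cF_m$ and $h$. The coordinates of $Y$ are i.i.d.\ and centered, with variance $g\sigma^2$ and $\ex|Y_i|^k\le C_k\sigma^2$ for $k\ge2$. The new diagonal block of $B$ maps $e$ to $he$, and $e^\top U=x^\top Y$. Therefore
\begin{equation}\label{eq:step}
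S_{m+1}=(S_m+\xi Y,\ U+\xi he),\qquad R_{m+1}=R_m+Q_m+2\xi D_m,
\end{equation}
where
\begin{equation}\label{eq:Q}
D_m=(S_m+hx)^\top Y,\qquad Q_m=\|Y\|^2+\|U\|^2+gh^2,\qquad \ex[Q_m|\cF_m]=2g^2\sigma^2m+g\ex[h^2].
\end{equation}

For a fixed $v\in\mathbb R^{gm}$ and an integer $r\ge2$, inequality \eqref{eq:ros} gives
\begin{equation}\label{eq:linear}
\ex|v^\top Y|^r\le C_r\Big(\sigma^r\|v\|^r+\sigma^2\sum_i|v_i|^r\Big)\le C_r'\min\{\|v\|,\ L_m\|v\|_\infty\}^r .
\end{equation}
This applies conditionally to any $\cH_m$-measurable $v$, and it also holds with a column of $K$ in place of $Y$. Hence $x^\top Y$ and $\|U\|$ are $O_*(L_m)$. Applying \eqref{eq:ros} to $Y_i^2-g\sigma^2$ gives $\|Y\|^2=O_*(L_m^2)$, so $Q_m=O_*(L_m^2)$. Finally, for $\cF_m$-measurable $v$, put
\[
\psi(v)=\ex[\,|v^\top Y|\mid\cF_m]\le\sqrt g\,\sigma\|v\| .
\]

\subsection{Proof of Theorem~\ref{thm:main}}
We treat three designs together: the pairwise procedure, the single-subject procedure, and the single-subject procedure with the truncation omitted. For the second, let $\tau$ be the first time at which an arm is full. For the other two, let $\tau=N$. For $1\le m<N$, the sign $\xi$ is determined by $\cF_m$ on $\{\tau\le m\}$, while
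\[
\ex[\xi|\cG_m]=-\beta\sgn(\hat D_m)\quad\text{on }\{\tau>m\},\qquad\text{where } \hat D_m=\hat v^\top Y+t .
\]
For $g=2$, this holds by \eqref{eq:step} with $\hat v=S_m+hx$ and $t=0$, and we put $\delta=|h|$. For $g=1$, it holds by \eqref{eq:Dhat} with
\[
\hat v=S_m+(p-\hat p_m)(\ones^\top x)\ones,\qquad t=(p-\hat p_m)\ones^\top\hat v,
\]
and we put $\delta=m|p-\hat p_m|$. Note that $\hat p_m-p=O_*(1/m)$ by \eqref{eq:ros}. In both cases $\hat v,t,\delta$ are $\cH_m$-measurable, and
\begin{equation}\label{eq:delta}
\delta=O_*(1),\qquad\|\hat v-S_m\|_\infty\le\delta,\qquad |t|\le\delta\Big(\delta+\frac1m\sum_i|S_{m,i}|\Big).
\end{equation}

\medskip\noindent\textbf{1. The vector $S_m$ is flat.}
Let $u=\ex[\xi Y|\cH_m]$. For every unit vector $w$ we have $|w^\top u|\le\ex|w^\top Y|\le\sqrt g\sigma$, so $\|u\|\le\sqrt g\sigma$. We claim that
\[
u_i\hat v_i\le0\qquad\text{for every }i.
\]
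On $\{\tau\le m\}$ we have $u=0$. On $\{\tau>m\}$, condition also on $(Y_j)_{j\ne i}$. Then $\hat v_i\sgn(\hat D_m)$ is a nondecreasing function $\varphi$ of $Y_i$. As $Y_i$ is centered, $\ex[Y_i\varphi(Y_i)]=\ex[Y_i(\varphi(Y_i)-\varphi(0))]\ge0$, which proves the claim.

Let $k\ge2$ be even. If $|S_{m,i}|>\delta$, then $S_{m,i}$ and $\hat v_i$ have the same nonzero sign, so $S_{m,i}^{k-1}u_i\le0$. Hence
\[
\ex\sum_iS_{m,i}^{k-1}\xi Y_i=\ex\sum_iS_{m,i}^{k-1}u_i\le\ex\Big[\delta^{k-1}\sum_i|u_i|\Big]\le C_k\sigma\sqrt m .
\]
Put $\Phi_k(m)=\ex\sum_iS_{m,i}^k$, with $\Phi_0(m)=gm$. We apply the inequality
\[
(s+z)^k\le s^k+ks^{k-1}z+C_k(s^{k-2}z^2+z^k)
\]
to the old coordinates in \eqref{eq:step}. The new coordinates are $O_*(L_m)$, so
\[
\Phi_k(m+1)-\Phi_k(m)\le C_k\big(\sigma\sqrt m+\sigma^2\Phi_{k-2}(m)+\sigma^2m+L_m^k\big).
\]
If $\Phi_{k-2}(m)\le CmL_m^{k-2}$ for all $m$, the right-hand side is at most $CL_m^k$. Also $\Phi_k(1)\le C$. Summation over $m$ and induction on $k$ give $\Phi_k(m)\le C_kmL_m^k$.

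\medskip\noindent\textbf{2. The drift of $R_m$.}
By Step 1, \eqref{eq:delta} and \eqref{eq:linear}, the variables $t$, $\hat D_m-S_m^\top Y$ and $D_m-S_m^\top Y$ are $O_*(L_m)$. Since $\sgn(\hat D_m)\hat D_m=|\hat D_m|$, it follows that
\[
\sgn(\hat D_m)D_m=|S_m^\top Y|+O_*(L_m).
\]
On $\{\tau\le m\}$ we have $\ex[\xi D_m|\cF_m]=0$. Thus \eqref{eq:step} and \eqref{eq:Q} give
\[
\ex[R_{m+1}-R_m|\cF_m]=2g^2\sigma^2m-2\beta\psi(S_m)+2\beta\,\mathbb I\{\tau\le m\}\psi(S_m)+O_*(L_m).
\]
Let $\cE_m=R_m-y_m^2$. Lemma~\ref{lem:gauss} gives $\psi(S_m)=\kappa\sigma y_m+\theta_m\cE_m+O_*(L_m)$ with $\theta_m\in[0,1]$. By the equation for $c$,
\[
2g^2\sigma^2m-2\beta\kappa\sigma y_m=2g^2\sigma^2m(1-\gamma c)=2c^2g^2\sigma^2m=y_{m+1}^2-y_m^2+O(1).
\]
Since also $\psi(S_m)=O_*(L_m^2)$, we obtain
\begin{equation}\label{eq:drift}
\ex[\cE_{m+1}|\cF_m]=(1-2\beta\theta_m)\cE_m+O_*(L_m)+\mathbb I\{\tau\le m\}\,O_*(L_m^2).
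\end{equation}

\medskip\noindent\textbf{3. Concentration of $R_N$.}
We have $\cE_1=O_*(1)$. Both $Q_m$ and $D_m$ are $O_*(\sqrt mL_m)$, and hence so is $\cE_{m+1}-\ex[\cE_{m+1}|\cF_m]$. Lemma~\ref{lem:recursion}, \eqref{eq:drift} and the Cauchy--Schwarz inequality give, for $r\ge2$,
\begin{equation}\label{eq:EN}
\|\cE_N\|_{L^r}\le C_rNL_N+C_rL_N^2\sum_{m<N}\pr(\tau\le m)^{1/(2r)} .
\end{equation}
Next,
\begin{equation}\label{eq:root}
\cE_N=O_*(NL_N)\quad\text{implies}\quad \|S_N\|-y_N=O_*(\sqrt N).
\end{equation}
Indeed, if $N\sigma^2<1$ we bound the difference by $|\cE_N|^{1/2}$, and otherwise we bound it by $|\cE_N|/y_N$ and use \eqref{eq:ylarge}. When $\tau=N$, the sum in \eqref{eq:EN} vanishes. This proves the theorem for the pairwise procedure.

\medskip\noindent\textbf{4. The effect of truncation.}
Let $g=1$, and first omit the truncation. Steps 1--3 then apply to every horizon, so $\|S_m\|-y_m=O_*(\sqrt m)$ for all $m$. By \eqref{eq:delta}, $\hat v$ is flat and $\|\hat v\|-y_m=O_*(\sqrt m)$. We claim that
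\begin{equation}\label{eq:mean}
\ex[\xi_m|\cF_m]=O_*(1/L_m).
\end{equation}
This is trivial if $m\sigma^2<1$, so assume $m\sigma^2\ge1$. On $\{\|\hat v\|\ge y_m/2\}$, the second bound in \eqref{eq:BE} below and \eqref{eq:ylarge} give
\[
|\ex[\sgn(\hat v^\top Y+t)|\cF_m]|\le\frac{C}{\sigma y_m}\Big(\frac{\sum_i|\hat v_i|^3}{y_m^2}+|t|\Big)=O_*(1/L_m).
\]
The indicator of the complementary event is at most $2\big|\|\hat v\|-y_m\big|/y_m=O_*(1/L_m)$. This proves \eqref{eq:mean}. Since $L_m\ge\sqrt{m/n}\,L_n$, inequalities \eqref{eq:mean} and \eqref{eq:ros} yield
\[
\max_{m\le n}|\ones^\top x_{1:m}|=O_*\Big(\sqrt n+\sum_{m=1}^n\frac1{L_m}\Big)=O_*(n/L_n).
\]

Now run the truncated procedure with the same network and coins. The two procedures agree up to time $\tau$, and $n-\tau=|\ones^\top x_{1:\tau}|$. Hence $n-\tau=O_*(n/L_n)$. Markov's inequality with exponent $4r$ gives
\[
\sum_{m<n}\pr(\tau\le m)^{1/(2r)}\le\sum_{j\ge1}\min\Big\{1,\ C_r\Big(\frac{n}{jL_n}\Big)^2\Big\}\le C_r'\,\frac n{L_n}.
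\]
So \eqref{eq:EN} gives $\cE_n=O_*(nL_n)$ for the truncated procedure too. This procedure is balanced, and \eqref{eq:root} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Vectors of different lengths are padded with zeros. For $1\le m<N$, let
\[
d_m=\ex[\xi Y|\cF_m],\qquad \Delta_m=(\xi Y-d_m,\ U).
\]
As in Step 1 above, $\|d_m\|\le\sqrt g\sigma$. Consequently,
\begin{equation}\label{eq:Delta}
\ex[\Delta_m|\cF_m]=0,\qquad \ex[\|\Delta_m\|^2|\cF_m]=2g^2\sigma^2m-\|d_m\|^2,\qquad\|\Delta_m\|^2=O_*(L_m^2).
\end{equation}
Put $\alpha=\gamma/c\in[0,2]$. The equation for $c$ gives $1+\alpha=c^{-2}$ and $2-\gamma c=1+c^2$. Define the test martingale
\[
V_m=\sum_{j=1}^{m-1}w_j\Delta_j\in\mathbb R^{gm},\qquad w_j=(j/N)^\alpha .
\]
We shall estimate both terms on the right of
\begin{equation}\label{eq:dual}
I_n^2=\|S_N\|^2\ge2S_N^\top V_N-\|V_N\|^2 .
\end{equation}

\medskip\noindent\textbf{1. Bounds that hold for every design.}
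Consider $\sum_{j<m}a_j\Delta_j$ with deterministic $a_j\in[0,1]$. The $i$th coordinate receives one term of size $O_*(L_m)$ when subject $i$ arrives. After that it receives at most $m$ martingale differences, whose conditional absolute moments of order $k\ge2$ are at most $C_k\sigma^2$. By \eqref{eq:ros}, the coordinate is $O_*(L_m)$, so the sum is flat. In particular, $V_m/w_m$ is flat.

By \eqref{eq:step}, $S_m$ is the sum of $\sum_{j<m}\Delta_j$, of $\sum_{j<m}d_j$, and of a vector whose coordinates are $O_*(1)$. The second sum has norm at most $\sqrt g\sigma m$. Therefore $\|S_m\|=O_*(\sqrt mL_m)$.

\medskip\noindent\textbf{2. The norm of $V_m$.}
We have $\|V_{j+1}\|^2-\|V_j\|^2=w_j^2\big(2(V_j/w_j)^\top\Delta_j+\|\Delta_j\|^2\big)$. By Step 1, \eqref{eq:linear} and \eqref{eq:Delta}, the expression in parentheses is $O_*(\sqrt jL_j)$, and its conditional mean is $2g^2\sigma^2j+O(1)$. Summing, and applying \eqref{eq:ros} to the martingale part, we get
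\begin{equation}\label{eq:Vnorm}
\frac{\|V_m\|^2}{w_m^2}=2g^2\sigma^2\sum_{j=1}^{m-1}j\Big(\frac jm\Big)^{2\alpha}+O_*(mL_m)=\frac{g^2\sigma^2m^2}{1+\alpha}+O_*(mL_m)=y_m^2+O_*(mL_m).
\end{equation}
We apply Lemma~\ref{lem:gauss} to $V_m/w_m$. Since $\theta\le2/m$ there,
\begin{equation}\label{eq:psiV}
\psi(V_m)=w_m\kappa\sigma y_m+O_*(L_m).
\end{equation}

\medskip\noindent\textbf{3. Lower bound of $S_N^\top V_N$.}
Let $J_m=S_m^\top V_m$, so that $J_1=0$. By \eqref{eq:step},
\[
J_{m+1}-J_m=\xi V_m^\top Y+w_mS_m^\top\Delta_m+w_m\big(\|Y\|^2+\|U\|^2-\xi d_m^\top Y+\xi hx^\top Y\big).
\]
By Step 1 and \eqref{eq:linear}, this increment is $O_*(\sqrt mL_m)$. Its second term has conditional mean zero, and its third has conditional mean $2g^2\sigma^2mw_m+O_*(L_m)$. For the first term, $\ex[Y|\cF_m]=0$ and \eqref{eq:class} give
\[
\ex[\xi V_m^\top Y|\cF_m]=\ex\big[\big(\ex[\xi|\cG_m]-(2\phi_m-1)\big)V_m^\top Y\,\big|\,\cF_m\big]\ge-\beta\psi(V_m).
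\]
Together with \eqref{eq:psiV}, this shows that
\[
\ex[J_{m+1}-J_m|\cF_m]\ge(2-\gamma c)g^2\sigma^2mw_m-O_*(L_m).
\]
We sum over $m$ and use \eqref{eq:ros} again:
\[
J_N\ge\frac{2-\gamma c}{2+\alpha}\,g^2\sigma^2N^2-O_*(NL_N)=\frac{1+c^2}{1+c^{-2}}\,n^2\sigma^2-O_*(NL_N)=y_N^2-O_*(NL_N).
\]
Now \eqref{eq:dual}, and \eqref{eq:Vnorm} with $m=N$, give $(y_N^2-I_n^2)_+=O_*(NL_N)$. The argument for \eqref{eq:root} turns this into $(y_N-I_n)_+=O_*(\sqrt N)$. The last assertion of the theorem follows from this bound, Theorem~\ref{thm:main} and Remark~\ref{rem:class}. \qed

\subsection{Proof of Theorem~\ref{thm:gain}}
Here the entries are Bernoulli and $g=2$, so $S_m=A^{(2m)}x$. We may assume $p>0$. Summing \eqref{eq:step} and using \eqref{eq:Q}, we obtain the identity
\begin{equation}\label{eq:identity}
\ex[I_n^2]=n(n-2)\sigma^2+n(1-p)-2\beta\sum_{m=1}^{N-1}\ex|D_m| .
\end{equation}
Random design is the case $\beta=0$. Since $p/2\le\sigma^2\le p$, it suffices to show that $\ex|D_m|$ lies between two positive absolute multiples of $s:=m\sigma^2$.

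The vector $v=S_m+hx$ is independent of $Y$, and it satisfies the moment bounds of a flat vector. As $\ex|Y_i|=\ex[Y_i^2]=\ex[Y_i^4]=2\sigma^2$,
\[
\ex|D_m|\le\min\Big\{\sqrt2\sigma\,\ex\|v\|,\ 2\sigma^2\,\ex\sum_i|v_i|\Big\}\le CL_m\min\{\sqrt s,s\}\le2Cs .
\]

For the lower bound, we first show that $\ex\|v\|^2\ge mL_m^2/C$. Theorem~\ref{thm:main}, applied to $2m$ subjects, gives $\ex[\|v\|^2]^{1/2}\ge y_m-C\sqrt m$. This is enough when $s\ge s_0$, for a large absolute constant $s_0$. If $s<s_0$, a given subject has no neighbor among the other $2m-1$ with probability at least $(1-p)^{2m}\ge e^{-4mp}\ge e^{-8s_0}$. Such a subject has $|v_i|=1+h\ge1$, and the bound follows in this case too. Hence
\[
\ex[D_m^2]=2\sigma^2\ex\|v\|^2\ge sL_m^2/C,\qquad
\ex[D_m^4]\le2\sigma^2\,\ex\sum_iv_i^4+12\sigma^4\,\ex\|v\|^4\le CsL_m^6 .
\]
By H\"older's inequality, $\ex|D_m|\ge\ex[D_m^2]^{3/2}/\ex[D_m^4]^{1/2}\ge s/C'$. \qed

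\subsection{Proof of Theorem~\ref{thm:sparse}}
We use the differential equation method of Kurtz \cite{kurtz}, in the space $\ell^1(\Omega)$ with norm $\|\cdot\|_1$. In Steps 1--3, constants may depend on $\lambda$ and $n$ is large.

\medskip\noindent\textbf{1. Existence and uniqueness.}
Poisson processes with intensities $\lambda\rho$ and $\lambda\rho'$ can be coupled to agree except with probability at most $\lambda\|\rho-\rho'\|_1$. So $\rho\mapsto\Gamma_\rho$ is Lipschitz into $\ell^1$, and $\rho\mapsto q_\pm^\rho$ is Lipschitz into $\ell^\infty$. It follows that $F$ is Lipschitz on measures of mass at most one. Also, $F(\rho)$ is nonnegative and has mass $1+\lambda\|\rho\|_1$. The equation is equivalent to
\[
\rho_t=\int_0^te^{-\lambda(t-u)}F(\rho_u)\,du .
\]
The right-hand side preserves the set of continuous paths of nonnegative measures that have mass $t$ at time $t$. Picard iteration in this set gives a solution, and Gronwall's inequality gives uniqueness.

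\medskip\noindent\textbf{2. The drift of the empirical measure.}
Let $\nu_m$ put mass $1/n$ at $(S_{m,i},x_i)$ for each $i\le2m$, and let $\eta=n^{-1}+|np-\lambda|$. Condition on $\cF_m$. A Bernoulli$(p)$ variable is within $p^2+|p-\lambda/n|$ of a Poisson$(\lambda/n)$ variable in total variation. So there is a coupling under which, except with probability $O(\eta)$, we have $h=1$ and the states of the neighbors of the two new subjects form independent Poisson processes with intensity $\lambda\nu_m$. On that event $D_m=D_{\nu_m}$.

By \eqref{eq:step}, the law of the first new state is within $O(\eta)$ of $\Gamma_{\nu_m}$. The same is true of the second, because exchanging $\Pi$ and $\Pi'$ reverses the sign of $D_{\nu_m}$.

An old subject $i$ with state $(s,z)$ moves exactly when $Y_i\ne0$, which has probability $2\sigma^2=\frac2n(\lambda+O(\eta))$. The sum $\sum_{j\ne i}(S_{m,j}+x_j)Y_j$ is symmetric and independent of $Y_i$, and its law is within $O(\eta)$ of that of $D_{\nu_m}$. Given $Y_i\neq0$, the step $\xi Y_i\in\{-1,1\}$ therefore has mean $-\beta\,\ex[\sgn(s+z+D_{\nu_m})]+O(\eta)$. So the subject moves to $(s\pm1,z)$ with probability $\frac2n(q_\pm^{\nu_m}(s,z)+O(\eta))$, uniformly in $i$. Since $q_++q_-=\lambda$, summing over the subjects gives
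\begin{equation}\label{eq:nudrift}
\Big\|\ex[\nu_{m+1}-\nu_m|\cF_m]-\frac2n\big(F(\nu_m)-\lambda\nu_m\big)\Big\|_1\le\frac{C\eta}n .
\end{equation}

\medskip\noindent\textbf{3. Convergence.}
Define the Hilbert norm $\|f\|_H^2=\sum_{s,z}(1+s^2)f(s,z)^2$. By the Cauchy--Schwarz inequality, $\|f\|_1\le C\|f\|_H$. We have
\[
n\|\nu_{m+1}-\nu_m\|_H\le C\sum_i|Y_i|(1+|S_{m,i}|)+C(1+\|U\|).
\]
The right-hand side has a bounded second moment. Indeed, $S_m$ is flat, $L_m\le C$, and the $|Y_i|$ are independent Bernoulli variables with mean $O(1/n)$ that are independent of $S_m$. By orthogonality of increments, the martingale part $M_m$ of $\nu_m$ satisfies $\ex\|M_m\|_1^2\le C\,\ex\|M_m\|_H^2\le C'/n$. The sequence $\rho_{2m/n}$ obeys the recursion in \eqref{eq:nudrift} with error $O(n^{-2})$ per step. The discrete Gronwall inequality now gives
\[
\ex\|\nu_N-\rho_1\|_1\le C(\eta+n^{-1/2})\to0 .
\]
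Flatness gives $\ex\sum s^4\nu_N(s,z)\le C$, and Fatou's lemma gives $\sum s^4\rho_1(s,z)\le C$. By truncation in $s$, we conclude that $I_n^2/n=\sum s^2\nu_N(s,z)\to f_b(\lambda)$ in $L^1$. Since $I_n^2/n=O_*(1)$, the convergence holds in every $L^r$.

\medskip\noindent\textbf{4. Properties of $f_b$.}
The value of $f_{1/2}$ follows from \eqref{eq:identity}, the upper bound on $f_b$ from Theorem~\ref{thm:gain}, and the behavior as $\lambda\to\infty$ from Theorem~\ref{thm:main}.

For small $\lambda$, note that $|S_{m,i}+hx_i|$ is at most $2$ plus the number of neighbors of $i$. So $\ex|D_m|\le4mp(2+np)$. Conversely, suppose that exactly one edge among the first $2m+2$ subjects meets the new pair, and that it leads to a previously isolated subject. Then $|D_m|=2$. This event has probability $4mp(1-p)^{6m-1}\ge4mp(1-3np)$. Hence $\ex|D_m|=8mp(1+O(np))$, and \eqref{eq:identity} gives $f_b(\lambda)=1+\lambda-2\beta\lambda+O(\lambda^2)$. \qed

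\subsection{Auxiliary Lemmas}
We use two forms of the Berry--Esseen theorem; see \cite[Chapters 3 and 4]{cgs}. Let $\zeta$ be a sum of independent centered variables $\zeta_i$, with total variance $s^2>0$, and let $G\sim\mathcal N(0,s^2)$. There is an absolute constant $C$ such that, for every $1$-Lipschitz function $f$,
\begin{equation}\label{eq:BE}
|\ex f(\zeta)-\ex f(G)|\le\frac C{s^2}\sum_i\ex|\zeta_i|^3,\qquad
\sup_z|\pr(\zeta\le z)-\pr(G\le z)|\le\frac C{s^3}\sum_i\ex|\zeta_i|^3 .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $m\ge1$ and let $v\in\mathbb R^{gm}$ be flat. There is an $\cF_m$-measurable $\theta$, with $0\le\theta\le\min\{1,2/m\}$, such that
\[
\psi(v)=\kappa\sigma y_m+\theta\,(\|v\|^2-y_m^2)+O_*(L_m).
\]
\end{lemma}

\begin{proof}
If $m=1$ or $m\sigma^2<1$, then $L_m\le C$. Both $\psi(v)$ and $\sigma y_m$ are then $O_*(1)$, and we take $\theta=0$. Assume from now on that $m\ge2$ and $m\sigma^2\ge1$.

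On $\{\|v\|\ge y_m/2\}$, take $\theta=\kappa\sigma/(\|v\|+y_m)$. The remainder is then $\psi(v)-\kappa\sigma\|v\|$. A centered normal variable with variance $g\sigma^2\|v\|^2$ has mean absolute value $\kappa\sigma\|v\|$. By \eqref{eq:BE} and \eqref{eq:ylarge}, the absolute value of the remainder is at most
\[
\frac{C\sum_i|v_i|^3}{\|v\|^2}\le\frac{C'\sum_i|v_i|^3}{mL_m^2}=O_*(L_m).
\]

On $\{\|v\|<y_m/2\}$, we have $0\le\psi(v)\le\sqrt g\sigma y_m/2\le\kappa\sigma y_m$. Take $\theta=(\kappa\sigma y_m-\psi(v))/(y_m^2-\|v\|^2)$, so that the remainder is zero.

In both cases $0\le\theta\le4\kappa\sigma/(3y_m)=4\kappa/(3cgm)\le2/m\le1$, because $\kappa\le g$ and $c\ge2/3$.
\end{proof}

\begin{lemma}\label{lem:recursion}
Let $r\ge2$, and let $(\cE_m)$ be an adapted sequence in $L^r$. Suppose that $\cE_{m+1}=a_m\cE_m+\epsilon_m+\zeta_m$, where $a_m$ and $\epsilon_m$ are $\cF_m$-measurable, $|a_m|\le1$ and $\ex[\zeta_m|\cF_m]=0$. Then
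\[
\|\cE_N\|_{L^r}\le\|\cE_1\|_{L^r}+\sum_{m=1}^{N-1}\|\epsilon_m\|_{L^r}+\Big((r-1)\sum_{m=1}^{N-1}\|\zeta_m\|_{L^r}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Rio \cite[Proposition 2.1]{rio} shows that $\|X+\zeta\|_{L^r}^2\le\|X\|_{L^r}^2+(r-1)\|\zeta\|_{L^r}^2$ whenever $X,\zeta\in L^r$ and $\ex[\zeta|X]=0$. (For $r=2$ this is orthogonality.) Hence
\[
\|\cE_{m+1}\|_{L^r}^2\le\big(\|\cE_m\|_{L^r}+\|\epsilon_m\|_{L^r}\big)^2+(r-1)\|\zeta_m\|_{L^r}^2 .
\]
The lemma follows by induction, since $(u+v)^2+w^2\le\big(u+\sqrt{v^2+w^2}\big)^2$ for $u,v,w\ge0$.
\end{proof}

\end{document}
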